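\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\F}{{}_2F_1}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Gam}{Gamma}
\DeclareMathOperator{\Bet}{Beta}

\title{On the mean Density of States of the $\alpha$-ensembles:\\ a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Mazzuca's theorem on the Gaussian, Laguerre and Jacobi $\alpha$-ensembles: their empirical spectral distributions converge almost surely to explicit densities $\partial_\alpha(\alpha\mu)$, and polynomial statistics have Gaussian fluctuations. The proof makes no use of $\beta$-ensembles or orthogonal polynomials. It follows Dyson's method and rests on one change of variables in the Beta density. It covers all the parameters for which the matrices are defined. The Laguerre and Jacobi formulas each contain a wrong parameter in the original statement, and we prove them in corrected form.
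\end{abstract}

\section{Introduction}

This note is about the three tridiagonal random matrices of Table~\ref{tab}, which Mazzuca \cite{M} named the $\alpha$-ensembles. In the table $\mathcal N(0,1)$ is the standard normal law, $\Gam(r)$ has density $x^{r-1}e^{-x}/\Gamma(r)$ on $(0,\infty)$, and $\Bet(r,s)$ has density proportional to $x^{r-1}(1-x)^{s-1}$ on $(0,1)$. For $r=0$ the last two laws are the point mass at $0$. Since $\chi_{2r}^2/2\sim\Gam(r)$, these are the matrices of \cite{M}. The Laguerre matrix is indexed there by $\gamma\in(0,1)$, with $x_n\sim\Gam(\alpha/\gamma)$, which corresponds to
\begin{equation}\label{eq:gamma}
a=\frac{\alpha}{\gamma}-\alpha-1 .
\end{equation}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Gaussian & $H(n,n)=g_n$ & $g_n\sim\mathcal N(0,1)$\\
$H=H^\intercal$ & $H(n+1,n)=\sqrt{y_n}$ & $y_n\sim\Gam(\alpha)$\\ \hline
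Laguerre & $B(n,n)=\sqrt{x_n}$ & $x_n\sim\Gam(\alpha+a+1)$\\
$L=BB^\intercal$ & $B(n+1,n)=\sqrt{y_n}$ & $y_n\sim\Gam(\alpha)$\\ \hline
Jacobi & $D(n,n)=\sqrt{p_n(1-q_{n-1})}$ & $p_n\sim\Bet(\alpha+a+1,\alpha+b+1)$\\
$J=DD^\intercal$ & $D(n+1,n)=\sqrt{q_n(1-p_n)}$ & $q_n\sim\Bet(\alpha,\alpha+a+b+2)$, \ $q_0=0$\\ \hline
\end{tabular}
\caption{The $\alpha$-ensembles of size $N\times N$. The matrix $H$ is tridiagonal, $B$ and $D$ are lower bidiagonal, and the variables in the last column are independent.}
\label{tab}
\end{table}

We need a little notation. Write $\la\sigma,f\ra=\int f\,\di\sigma$. If $T_N$ is a random symmetric matrix with eigenvalues $\lambda_1,\dots,\lambda_N$, its \emph{empirical spectral distribution} is $\nu_T^{(N)}=\frac1N\sum_j\delta_{\lambda_j}$. A probability measure $\nu_T$ is its \emph{mean density of states} if $\E\la\nu_T^{(N)},f\ra\to\la\nu_T,f\ra$ for every bounded continuous $f$.

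\begin{theorem}\label{thm:main}
Let $\alpha\ge0$. For $L$ and $J$ assume $\alpha+a+1>0$, and for $J$ assume also $\alpha+b+1>0$ and $\alpha+a+b+2>0$. Then, almost surely, $\nu_H^{(N)}$, $\nu_L^{(N)}$ and $\nu_J^{(N)}$ converge weakly to the mean densities of states, which are
\begin{align}
\di\nu_H&=\partial_\alpha\big(\alpha\mu_\alpha(x)\big)\,\di x, && x\in\R,\\
\di\nu_L&=\partial_\alpha\big(\alpha\mu_{\alpha,a}(x)\big)\,\di x, && x>0,\label{eq:nuL}\\
\di\nu_J&=\partial_\alpha\big(\alpha\mu_{\alpha,a,b}(x)\big)\,\di x, && 0<x<1 .
\end{align}
The derivative is taken at fixed $a$ and $b$, and
\begin{align}
\mu_\alpha(x)&=\frac{e^{-x^2/2}}{\sqrt{2\pi}\,|\widehat f_\alpha(x)|^{2}},\qquad
\widehat f_\alpha(x)=\sqrt{\frac{\alpha}{\Gamma(\alpha)}}\int_0^\infty s^{\alpha-1}e^{-s^2/2+ixs}\,\di s,\label{eq:muH}\\
\mu_{\alpha,a}(x)&=\frac{1}{\Gamma(\alpha+1)\Gamma(\alpha+a+1)}\,\frac{x^ae^{-x}}{|\psi(\alpha,-a;xe^{-i\pi})|^2},\label{eq:muL}\\
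\mu_{\alpha,a,b}(x)&=\frac{\Gamma(\alpha+1)\Gamma(\alpha+a+b+2)}{\Gamma(\alpha+a+1)\Gamma(\alpha+b+1)}\,\frac{x^a(1-x)^b}{|U(x)+e^{i\pi a}V(x)|^2}.\label{eq:muJ}
\end{align}
Here $\psi$ is Tricomi's function (see Appendix~\ref{app}), and
\begin{align*}
U(x)&=\frac{\Gamma(\alpha+1)\Gamma(a+1)}{\Gamma(\alpha+a+1)}\,\F(\alpha,-\alpha-a-b-1;-a;x),\\
V(x)&=\frac{-\pi\alpha\,\Gamma(\alpha+a+b+2)}{\sin(\pi a)\Gamma(\alpha+b+1)\Gamma(a+2)}\,x^{a+1}(1-x)^{b+1}\,\F(1-\alpha,\alpha+a+b+2;a+2;x).
\end{align*}
At $\alpha=0$, and at integer $a$ in \eqref{eq:muJ}, the functions $\mu$ are defined by continuity. At $\alpha=0$ the derivative is one-sided.

Moreover, for $T\in\{H,L,J\}$ and every real polynomial $P$ there is $\sigma_{T,P}^2\ge0$ such that
\begin{equation}\label{eq:clt}
\sqrt N\Big(\la\nu_T^{(N)},P\ra-\la\nu_T,P\ra\Big)\xrightarrow{d}\mathcal N(0,\sigma_{T,P}^2)\qquad\text{as }N\to\infty .
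\end{equation}
\end{theorem}

This is \cite[Theorem 1.1]{M}, with hypotheses that only ask the laws in Table~\ref{tab} to exist. (For $\alpha=0$, the choice \eqref{eq:gamma} gives the zero matrix, which has no density.) There are two corrections to the arXiv text of \cite{M}. In the Laguerre formula it has $\alpha/\gamma$ in place of the value \eqref{eq:gamma} of $a$, which must be inserted after differentiating. In \eqref{eq:muJ} it has $e^{i\pi b}$, whereas its source \cite[Theorem 4.4]{TTJ} has $e^{i\pi a}$. Remark~\ref{rem:corr} shows that both corrections are necessary.

The functions $\mu$ are known as the limiting densities of the classical $\beta$-ensembles when $\beta N\to2\alpha$ \cite{ABG,ABMV,DS,TTL,TTJ}, and the earlier proofs that we know go through this fact. The proof in \cite{M} compares moments, by counting lattice paths, with those of the tridiagonal models of Dumitriu--Edelman \cite{DE} and Killip--Nenciu \cite{KN}. It then quotes the three high temperature limits, which in \cite{DS,TTL,TTJ} come from the duality $\beta\leftrightarrow4/\beta$ and the theory of associated orthogonal polynomials. These limits can also be found from loop equations \cite{FM} or, most quickly, from the Dirichlet law of the spectral weights in the tridiagonal models \cite{NTT}. The Gaussian case describes the Lax matrix of the Toda chain. There Spohn \cite{S} obtained the formula from the free energy of the $\beta$-ensemble, and Guionnet and Memin \cite{GM} proved it, for more general potentials, by large deviations.

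We work with the matrices of Table~\ref{tab} alone. For $\im z>0$, and with principal branches, put
\begin{equation}\label{eq:def}
\Omega_\alpha(z)=\int\log(x-z)\,\di\nu_T(x),\qquad Z_\alpha(z)=\E\big[(T(1,1)-z)^{-\alpha}\big].
\end{equation}
The entry $T(1,1)$ is $g_1$, $x_1$ or $p_1$, so $Z_\alpha$ is a one-dimensional classical integral. We show that for $\alpha>0$
\begin{equation}\label{eq:key}
\partial_\alpha Z_\alpha(z)=-\Omega_\alpha(z)\,Z_\alpha(z).
\end{equation}
Only the Jacobi case needs a computation, because the other two are limits of it. The imaginary part of \eqref{eq:key} then says that the distribution function of $\nu_T$ is $\frac1\pi\partial_\alpha\arg Z_\alpha(x)$, and a Wronskian gives $\frac1\pi\partial_x\arg Z_\alpha(x)=\alpha\mu(x)$. We quote only the method of moments, the central limit theorem for $m$-dependent variables, and the textbook formulas of Appendix~\ref{app}.

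The plan of computing $\Omega_\alpha$ off the spectrum, from the stationary law of a continued fraction, is due to Dyson \cite{D}; see the review \cite{F}. His solvable chain is the Laguerre case $a=-1$, and the extension of his stationary law to two Gamma parameters is attributed to Letac in \cite[Remark 2.1]{F}. Related identities for Beta variables appear in \cite{LP,HV}, and the density \eqref{eq:tilt} below is the generalized Beta density of \cite{LN}. The function $Z_\alpha$ and its differential equation are known from the study of $\mu$ \cite{ABG,ABMV,FM,NTT}, so Lemma~\ref{lem:wr} is not new. Our contribution is the direct proof of \eqref{eq:key}. We describe the stationary law by a density in two variables whose normalizing constant is essentially $Z_\alpha$, and we differentiate that constant.

\section{Preliminary results}

This section proves the part of the theorem that does not depend on the particular laws of the entries. The arguments are standard, and they use two classical facts.

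\begin{lemma}[cf. {\cite[Section 3.3.5]{Du}}]\label{lem:mom}
Let $\sigma_n$ be probability measures on $\R$ with $\la\sigma_n,x^l\ra\to m_l$ for all $l\ge1$, where $|m_l|\le(Cl)^l$. Then exactly one probability measure $\sigma$ has the moments $m_l$, and $\sigma_n\to\sigma$ weakly. By uniform integrability, $\la\sigma_n,f\ra\to\la\sigma,f\ra$ for all continuous $f$ of polynomial growth.
\end{lemma}

\begin{theorem}[cf. \cite{HR}]\label{thm:HR}
If $(h_n)$ is a stationary $m$-dependent real sequence with $\E|h_1|^3<\infty$, then $N^{-1/2}\sum_{n\le N}(h_n-\E h_n)$ converges in law to $\mathcal N(0,\sigma^2)$ for some $\sigma^2\ge0$.
\end{theorem}

Call a semi-infinite symmetric tridiagonal random matrix $T$ \emph{local} if its entries have exponential tails and, for $n\ge2$, the pair $(T(n,n),T(n,n+1))$ is a fixed function of $(\omega_{n-1},\omega_n)$, where the $\omega_n$ are i.i.d. Let $T_N$ be its upper left $N\times N$ corner. The three ensembles are of this form, with $\omega_n=(g_n,y_n)$, $(x_n,y_n)$ or $(p_n,q_n)$.

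\begin{lemma}\label{lem:local}
Let $T$ be local, and let $f$ be continuous of polynomial growth.
\begin{enumerate}
\item[(i)] Almost surely $\nu_T^{(N)}$ converges weakly to a non random probability measure $\nu_T$. Moreover $\E\la\nu_T^{(N)},f\ra\to\la\nu_T,f\ra$, and \eqref{eq:clt} holds.
\item[(ii)] Suppose the entries of local matrices $T^{(k)}$ converge jointly in law to those of $T$, and each of their moments stays bounded. Then $\la\nu_{T^{(k)}},f\ra\to\la\nu_T,f\ra$.
\item[(iii)] If $\E\log|T(n,n+1)|>-\infty$ for $n=1,2$, then $\nu_T$ has no atoms.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $P$ have degree at most $l$, with $l\ge1$. For $l<n\le N-l$ the entry $h_n=P(T_N)(n,n)$ is a fixed function of $\omega_{n-l},\dots,\omega_{n+l}$. So $(h_n)_{n>l}$ is stationary and $2l$-dependent, and
\[
\Tr P(T_N)=\sum_{n=l+1}^{N-l}h_n+R_N,\qquad \sup_N\E R_N^4<\infty .
\]
Splitting the sum into $2l+1$ sums of i.i.d. terms gives $\E(\Tr P(T_N)-N\E h_{l+1})^4=O(N^2)$. Hence $\la\nu_T^{(N)},P\ra\to\E h_{l+1}$ in mean and, by Borel--Cantelli, almost surely. For $P=x^l$ the limit is
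\begin{equation}\label{eq:ml}
m_l=\E\big[T^l(l+1,l+1)\big],
\end{equation}
and H\"older's inequality gives $|m_l|\le3^l\sup_{i,j}\E|T(i,j)|^l\le(Cl)^l$. Now apply Lemma~\ref{lem:mom} to $\nu_T^{(N)}$ and to $\E\nu_T^{(N)}$, and Theorem~\ref{thm:HR} to $(h_n)$.

(ii) The moments \eqref{eq:ml} converge by uniform integrability, so Lemma~\ref{lem:mom} applies.

(iii) For $\im z>0$, Cramer's rule gives
\[
\frac{\prod_{n<N}|T(n,n+1)|}{|\det(T_N-z)|}=\big|(T_N-z)^{-1}(1,N)\big|\le\frac1{\im z}.
\]
By (i), it follows that $\int\log|x-z|\,\di\nu_T(x)\ge\E\log|T(2,3)|$. An atom at $x_0$ would send the left side to $-\infty$ as $z\to x_0$. (This is the argument of Craig and Simon \cite{CS}.)
\end{proof}

Let $I$ be $\R$, $(0,\infty)$ or $(0,1)$ for $T=H$, $L$ or $J$ respectively. The spectrum of $T_N$ lies in the closure of $I$. Only $J\le1$ needs a reason: with $v_{N+1}=0$, Cauchy--Schwarz gives $(D^\intercal v)_n^2\le(1-q_{n-1})v_n^2+q_nv_{n+1}^2$, and the right sides add up to $\|v\|^2$. So for $\alpha>0$ Lemma~\ref{lem:local} shows that
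\begin{equation}\label{eq:supp}
\nu_T\text{ has no atoms, and }\nu_T(I)=1 .
\end{equation}

\section{Proof of the main result}

It remains to identify $\nu_T$. The parameters always satisfy the hypotheses of Theorem~\ref{thm:main}. The next lemma is the heart of the proof. It works because the two parameters of $p_n$ and the two parameters of $q_n$ have the same sum,
\[
c=2\alpha+a+b+2 .
\]

\begin{lemma}\label{lem:jacobi}
For $\alpha>0$, identity \eqref{eq:key} holds for the Jacobi ensemble.
\end{lemma}

\begin{proof}
Write $p=p_1$ and $q=q_1$, with densities $\rho_p$ and $\rho_q$. Fix $t\in(0,1)$ and define $\phi\colon[0,1]^2\to[0,1]$ by
\[
\phi(\zeta,y)=\frac{\zeta}{1+t(1-\zeta)y}.
\]

\emph{Step 1: a change of variables.} For fixed $y$, the relation $x=\phi(\zeta,y)$ gives
\begin{equation}\label{eq:inv}
\zeta=\frac{(1+ty)x}{1+txy},\qquad 1-\zeta=\frac{1-x}{1+txy},\qquad \frac{\di\zeta}{\di x}=\frac{1+ty}{(1+txy)^2}.
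\end{equation}
So if $\zeta\sim\Bet(r,c-r)$ has density $\rho$, then $\phi(\zeta,y)$ has density
\begin{equation}\label{eq:tilt}
(1+ty)^{r}\,(1+txy)^{-c}\rho(x),\qquad 0<x<1 .
\end{equation}
Let $(X,Y)$ have the probability density
\[
K^{-1}(1+txy)^{-c}\rho_p(x)\rho_q(y)
\]
on $(0,1)^2$. By \eqref{eq:tilt}, the law of $X$ given $Y=y$ is that of $\phi(p,y)$, and the law of $Y$ given $X=x$ is that of $\phi(q,x)$. Since \eqref{eq:tilt} has mass one, and $r=\alpha$ for $q$, integrating first in $y$ gives
\begin{equation}\label{eq:K}
K=\E\big[(1+tpq)^{-c}\big]=\E\big[(1+tp)^{-\alpha}\big].
\end{equation}

\emph{Step 2: the determinant.} Let $(\zeta_0,\zeta_1,\zeta_2,\zeta_3,\dots)=(0,p_1,q_1,p_2,\dots)$. We have
\[
\det(1+tJ)=\det\begin{pmatrix}1&\sqrt t\,D\\-\sqrt t\,D^\intercal&1\end{pmatrix}.
\]
Interlace the two blocks of indices and number them $0,\dots,2N-1$. The matrix becomes tridiagonal with unit diagonal, and its entries $(k,k+1)$ and $(k+1,k)$ have product $-t(1-\zeta_k)\zeta_{k+1}$. Elimination from the last row upwards gives the pivots $d_{2N-1}=1$ and $d_k=1+t(1-\zeta_k)\zeta_{k+1}/d_{k+1}$. In terms of $f_k=\zeta_k/d_k$ and $f_{2N}=0$,
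\begin{equation}\label{eq:det}
\log\det(1+tJ)=\sum_{k=0}^{2N-1}\log\big(1+t(1-\zeta_k)f_{k+1}\big),\qquad f_k=\phi(\zeta_k,f_{k+1}).
\end{equation}
Each term is $1$-Lipschitz in $f_{k+1}$, and $|\partial_y\phi|\le\zeta(1-\zeta)\le\frac14$. So starting the recursion from any other $f_{2N}\in[0,1]$ changes the sum by at most $\frac43$.

Start it from a copy of $Y$ independent of the $\zeta_k$. By Step 1, $f_k$ then has the law of $X$ for odd $k$ and the law of $Y$ for even $k\ge2$. The term $k=0$ of the sum is bounded, and each other term equals $\log\zeta_k-\log f_k$. Take expectations, divide by $N$ and let $N\to\infty$:
\begin{equation}\label{eq:pot}
\int\log(1+tx)\,\di\nu_J(x)=\E\log(pq)-\E\log(XY).
\end{equation}

\emph{Step 3: the derivative in $\alpha$.} We have $\partial_\alpha c=2$ and $\partial_\alpha\log\rho_p(x)=\log(x(1-x))-\E\log(p(1-p))$, and likewise for $q$. Differentiate the first expression in \eqref{eq:K} under the integral sign, which is allowed because all four Beta parameters are positive:
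\[
\partial_\alpha\log K=\E\log\Big(XY\cdot\frac{1-X}{1+tXY}\cdot\frac{1-Y}{1+tXY}\Big)-\E\log\big(pq(1-p)(1-q)\big).
\]
By the conditional laws of Step 1 and the middle formula in \eqref{eq:inv}, the two fractions have the laws of $1-p$ and $1-q$. Their contributions cancel, so \eqref{eq:pot} and \eqref{eq:K} give
\[
\int\log(1+tx)\,\di\nu_J(x)=-\partial_\alpha\log\E\big[(1+tp)^{-\alpha}\big].
\]
After subtracting $\log t$ from both sides, this is \eqref{eq:key} at $z=-1/t$. Both sides of \eqref{eq:key} are holomorphic on $\C\setminus[0,\infty)$ and they agree on $(-\infty,-1)$, so they agree everywhere.
\end{proof}

\begin{corollary}\label{cor:all}
For $\alpha>0$, identity \eqref{eq:key} holds for the Laguerre and Gaussian ensembles.
\end{corollary}

\begin{proof}
In each ensemble $\Omega_\alpha(z)$ is continuous in $\alpha$, by Lemma~\ref{lem:local}(ii). So \eqref{eq:key} is equivalent to
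\begin{equation}\label{eq:int}
Z_{\alpha_1}(z)=Z_{\alpha_0}(z)\exp\Big(-\int_{\alpha_0}^{\alpha_1}\Omega_\alpha(z)\,\di\alpha\Big)
\end{equation}
for all admissible $0<\alpha_0<\alpha_1$. This relation is preserved when $T$ is shifted by a real constant, or multiplied by a positive constant, not depending on $\alpha$. Now
\[
bJ\to L\quad(b\to\infty),\qquad\qquad \frac{L-a}{\sqrt a}\to H\quad(a\to\infty)
\]
in the sense of Lemma~\ref{lem:local}(ii), with moment bounds uniform in $\alpha\in[\alpha_0,\alpha_1]$.

For the first limit, $\zeta\sim\Bet(r,c-r)$ has $\E(b\zeta)^k=\prod_{j<k}\frac{b(r+j)}{c+j}$, which tends to the $k$-th moment of $\Gam(r)$. Hence $(bp_n,bq_n)\to(x_n,y_n)$ and $\sqrt b\,D\to B$. For the second, the entries are $(x_n-a+y_{n-1})/\sqrt a$, with $y_0=0$, and $\sqrt{y_nx_n/a}$. The cumulants of $(x_n-a)/\sqrt a$ are $(\alpha+1)/\sqrt a$ and $(k-1)!\,(\alpha+a+1)a^{-k/2}$ for $k\ge2$. They tend to those of $\mathcal N(0,1)$, and in particular $x_n/a\to1$.

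In both limits $Z_\alpha(z)$ converges, because $(x-z)^{-\alpha}$ is bounded and continuous in $x$. Also $\Omega_\alpha(z)$ converges by Lemma~\ref{lem:local}(ii), and it is bounded on $[\alpha_0,\alpha_1]$ because $|\Omega_\alpha(z)|\le C_z(1+m_2)$. So \eqref{eq:int} passes from $J$ to $L$, and then from $L$ to $H$.
\end{proof}

We now let $z$ approach a point $x_0\in I$. The density of $T(1,1)$ is holomorphic near $x_0$. In the integral defining $Z_\alpha(z)$ we may therefore replace a small interval centred at $x_0$ by the half circle below it. Hence $Z_\alpha(z)$ continues from the upper half plane to a neighbourhood of $x_0$, and it is jointly analytic there in $(z,\alpha,a,b)$, including at $\alpha=0$. We write $Z_\alpha(x)$ for its values on $I$.

Let $\mu$ stand for \eqref{eq:muH}, \eqref{eq:muL} or \eqref{eq:muJ}, and let $w_\alpha(x)$ be, respectively,
\[
\frac{e^{-x^2/2}}{\sqrt{2\pi}\,\Gamma(\alpha+1)},\qquad
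\frac{x^ae^{-x}}{\Gamma(\alpha+1)\Gamma(\alpha+a+1)},\qquad
\frac{\Gamma(c)^2\,x^a(1-x)^b}{\Gamma(\alpha+1)\Gamma(c-\alpha)\Gamma(\alpha+a+1)\Gamma(\alpha+b+1)} .
\]

\begin{lemma}\label{lem:wr}
For $\alpha>0$, we have on $I$
\begin{equation}\label{eq:wr}
\im\big(\overline{Z_\alpha}\,Z_\alpha'\big)=\pi\alpha\,w_\alpha,\qquad \mu=\frac{w_\alpha}{|Z_\alpha|^2}.
\end{equation}
In particular $Z_\alpha$ has no zeros on $I$, and $\im(Z_\alpha'/Z_\alpha)=\pi\alpha\mu$.
\end{lemma}

\begin{proof}
Put $W=\im(\overline{Z_\alpha}Z_\alpha')$.

\emph{Gaussian case.} Formula \eqref{A:gamma} with $\lambda=i(g_1-z)$ gives
\[
Z_\alpha(z)=\frac{e^{i\pi\alpha/2}}{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}e^{-s^2/2+izs}\,\di s .
\]
So $|Z_\alpha|^2=|\widehat f_\alpha|^2/\Gamma(\alpha+1)$, which is the second claim. Integration by parts gives $Z_\alpha''+xZ_\alpha'+\alpha Z_\alpha=0$, hence $W'=-xW$. By the duplication formula,
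\[
W(0)=\frac{2^{\alpha-3/2}\,\Gamma(\frac\alpha2)\Gamma(\frac{\alpha+1}2)}{\Gamma(\alpha)^2}=\frac{\sqrt{\pi/2}}{\Gamma(\alpha)}=\pi\alpha\,w_\alpha(0).
\]

\emph{Laguerre and Jacobi cases.} By continuity we may assume $a\notin\mathbb Z$. Formulas \eqref{A:gamma}--\eqref{A:euler}, applied first for $z<0$, give respectively
\[
Z_\alpha(z)=\psi(\alpha,-a;-z),\qquad Z_\alpha(z)=(-z)^{-\alpha}\,\F(\alpha,\alpha+a+1;c;1/z).
\]
Insert $-z=xe^{-i\pi}$ in the connection formulas \eqref{A:con1} and \eqref{A:con2}, and use $\Gamma(-a-1)\Gamma(a+2)=\pi/\sin(\pi a)$. In both cases we get $Z_\alpha=u+e^{-i\pi a}v$ with real functions
\[
u(x)=A_1\,\Gamma(a+1)\,(1+\cdots),\qquad v(x)=\frac{-\pi A_2}{\sin(\pi a)\Gamma(a+2)}\,x^{a+1}(1+\cdots),
\]
where the dots are power series without constant term. The constants, and the equation that $u$ and $v$ both solve, are
\begin{align*}
L:&\quad A_1=\frac1{\Gamma(\alpha+a+1)},\qquad A_2=\frac1{\Gamma(\alpha)},\qquad xu''+(x-a)u'+\alpha u=0;\\
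J:&\quad A_1=\frac{\Gamma(c)}{\Gamma(\alpha+a+1)\Gamma(c-\alpha)},\qquad A_2=\frac{\Gamma(c)}{\Gamma(\alpha)\Gamma(\alpha+b+1)},\\
&\quad x(1-x)u''+((a+b)x-a)u'+\alpha(\alpha+a+b+1)u=0 .
\end{align*}
By Abel's formula, $W=-\sin(\pi a)(uv'-u'v)$ is a constant multiple of $x^ae^{-x}$, respectively of $x^a(1-x)^b$. Letting $x\to0$ shows that the constant is $\pi A_1A_2$. This is the first claim.

The second claim is immediate for $L$. For $J$, formulas \eqref{A:con2} and \eqref{A:tr} give
\[
(u,v)=\frac{\Gamma(c)}{\Gamma(\alpha+1)\Gamma(c-\alpha)}\,(U,V),
\]
and $|U+e^{-i\pi a}V|=|U+e^{i\pi a}V|$ because $U$ and $V$ are real.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The almost sure convergence and \eqref{eq:clt} are Lemma~\ref{lem:local}(i).

Let $\alpha>0$ and $x\in I$. As $\varepsilon\downarrow0$, the argument of $y-x-i\varepsilon$ tends to $-\pi$ for $y<x$ and to $0$ for $y>x$. By \eqref{eq:supp}, \eqref{eq:key} and $Z_\alpha(x)\ne0$,
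\[
\nu_T\big((-\infty,x]\big)=-\frac1\pi\lim_{\varepsilon\downarrow0}\im\Omega_\alpha(x+i\varepsilon)=\frac1\pi\im\frac{\partial_\alpha Z_\alpha(x)}{Z_\alpha(x)} .
\]
The right side is smooth on $I$, and $\nu_T(I)=1$. By Lemma~\ref{lem:wr}, $\nu_T$ therefore has the density
\[
\frac1\pi\,\partial_x\im\frac{\partial_\alpha Z_\alpha}{Z_\alpha}
=\frac1\pi\,\partial_\alpha\im\frac{\partial_xZ_\alpha}{Z_\alpha}
=\partial_\alpha(\alpha\mu).
\]

Finally let $\alpha=0$. The matrix is then diagonal, with i.i.d. entries of density $w_0$, so $\di\nu_T=w_0\,\di x$. Since $Z_0=1$, formula \eqref{eq:wr} shows that $\mu\to w_0$ as $\alpha\downarrow0$. Hence the right derivative of $\alpha\mu$ at $0$ is $w_0$.
\end{proof}

\begin{remark}\label{rem:corr}
The two corrections to \cite{M} cannot be avoided.

The mean of $\nu_L$ is $\E L(2,2)=2\alpha+a+1$, which equals $\alpha+\alpha/\gamma$ under \eqref{eq:gamma}. Integrating \eqref{eq:nuL} in $\alpha$ from $0$ shows that, for $a>-1$, the first moment of $\alpha\mu_{\alpha,a}$ is $\alpha(\alpha+a+1)$. The printed formula $\partial_\alpha(\alpha\mu_{\alpha,\alpha/\gamma})$ would thus give the mean $2\alpha+2\alpha/\gamma+1$ if $\gamma$ is held fixed, and $2\alpha+\alpha/\gamma+1$ if $\alpha/\gamma$ is held fixed. Neither equals $\alpha+\alpha/\gamma$.

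In the Jacobi case take $a,b>0$ with $a\notin\mathbb Z$. If the formula also held for all $\alpha$ with $e^{i\pi b}$, integration from $\alpha=0$ would give $|U+e^{i\pi b}V|=|U+e^{i\pi a}V|$. Since $UV\neq0$ for $\alpha>0$ and small $x>0$, this forces $\cos\pi a=\cos\pi b$.
\end{remark}

\appendix
\section{Hypergeometric functions}\label{app}

We list the formulas used in Lemma~\ref{lem:wr}. They are in \cite[Chapters 6, 13 and 15]{AS}. For $r>0$ and $\operatorname{Re}\lambda>0$,
\begin{align}
\lambda^{-r}&=\frac1{\Gamma(r)}\int_0^\infty \tau^{r-1}e^{-\lambda\tau}\,\di\tau,\label{A:gamma}\\
\psi(r,s;\lambda)&=\frac1{\Gamma(r)}\int_0^\infty \tau^{r-1}(1+\tau)^{s-r-1}e^{-\lambda\tau}\,\di\tau .\label{A:psi}
\end{align}
For other values of $\arg\lambda$, Tricomi's function $\psi$ is defined by analytic continuation. Euler's integral states that, for $\zeta\sim\Bet(s,c-s)$ with $c>s>0$ and for $x<1$,
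\begin{equation}\label{A:euler}
\F(r,s;c;x)=\E\big[(1-x\zeta)^{-r}\big].
\end{equation}
For $s\notin\mathbb Z$,
\begin{equation}\label{A:con1}
\psi(r,s;\lambda)=\frac{\Gamma(1-s)}{\Gamma(r-s+1)}\,{}_1F_1(r;s;\lambda)+\frac{\Gamma(s-1)}{\Gamma(r)}\,\lambda^{1-s}\,{}_1F_1(r-s+1;2-s;\lambda),
\end{equation}
and both terms solve Kummer's equation $\lambda u''+(s-\lambda)u'-ru=0$. For $s-r\notin\mathbb Z$ and $z\notin[0,\infty)$,
\begin{equation}\label{A:con2}
\begin{split}
(-z)^{-r}\,\F(r,s;c;1/z)={}&\frac{\Gamma(c)\Gamma(s-r)}{\Gamma(s)\Gamma(c-r)}\,\F(r,r-c+1;r-s+1;z)\\
&+\frac{\Gamma(c)\Gamma(r-s)}{\Gamma(r)\Gamma(c-s)}\,(-z)^{s-r}\,\F(s,s-c+1;s-r+1;z),
\end{split}
\end{equation}
and both terms solve $z(1-z)u''+\big(r-s+1-(2r-c+2)z\big)u'-r(r-c+1)u=0$. Finally, Euler's transformation is
\begin{equation}\label{A:tr}
\F(r,s;c;x)=(1-x)^{c-r-s}\,\F(c-r,c-s;c;x),\qquad |x|<1 .
\end{equation}

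\end{document}
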